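# Adaptive convergence rates for dose-response estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dose-response curve gives the mean outcome when a continuous treatment is set to a common level. Bonvini and Kennedy (2022) showed that higher-order corrections can estimate it at the oracle rate in some Hölder models. Their estimator is tuned using the true smoothness indices and needs a consistent estimate of the covariate density. We construct one estimator that needs neither. It adapts simultaneously to five indices: the smoothness of the curve, and that of each nuisance function in the treatment and in the covariates. It attains the oracle rate, up to a necessary logarithmic factor, on an explicit region strictly larger than theirs. Beyond the boundary of this region, no estimator attains the oracle rate, even if all five indices are known. There we give a slower rate and conditions under which its exponent is optimal. We also show that adaptation can cost a power of the sample size. In one model the minimax mean-square error is $n^{-3/4+o(1)}$, while the best error compatible with adaptation is $n^{-9/13+o(1)}$, which our estimator attains.

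## 1 Introduction

Many observational studies concern a treatment $A$ that varies continuously, such as a dose or a duration. Let $Y$ be the outcome and $X$ the measured confounders. Under the usual identifying assumptions, the mean outcome at treatment level $t$ is
$$\theta_0(t)=\mathbb E\{\mathbb E(Y\mid A=t,X)\}.$$
If the outcome regression and the conditional treatment density were supplied by an oracle, estimating $\theta_0$ by smoothing would be a univariate regression problem. Higher-order estimators try to recover this behavior when both functions are unknown and rough.

Such estimators depend on a bandwidth, a basis dimension and an order of correction. Bonvini and Kennedy (2022), henceforth BK, leave the data-driven choice of these quantities open. They also ask whether the smoothness of the curve can be exploited when the treatment density is rougher than the curve, and what the minimax rate is. Our focus is the first question. We show that one estimator reaches the oracle exponent wherever that exponent can be reached, and we find that adaptation has a polynomial price elsewhere.

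### 1.1 Notation & setup

We observe iid copies of $Z=(Y,A,X)\in[-1,1]\times[0,1]\times[0,1]^d$ and write $W=(A,X)$. Let $p$ be the density of $X$, $\pi(a\mid x)$ the conditional density of $A$, and $\mu(a,x)=\mathbb E(Y\mid A=a,X=x)$. Thus $\theta_0(t)=\int\mu(t,x)p(x)\,dx$. We write $\langle f,g\rangle=\iint fg\,p(x)\,da\,dx$ and use $\mathbb P_n$ for sample averages.

The Hölder norm of order $\alpha$ bounds all derivatives up to order $\lceil\alpha\rceil-1$, together with the Hölder constants of exponent $\alpha-\lceil\alpha\rceil+1$ of the highest ones. Let $\|f\|_{\alpha,\gamma}$ be the supremum of the order-$\alpha$ norms of the sections $f(\cdot,x)$ and the order-$\gamma$ norms of the sections $f(a,\cdot)$.

Fix $M\ge2$. For positive indices $\mathbf s=(\sigma,\alpha,\beta,\gamma_1,\gamma_2)$ with $\sigma\ge\alpha$, the model $\mathcal P(\mathbf s)$ is defined by three assumptions.

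1. Positivity: $p$ and $\pi$ take values in $[1/M,M]$.
2. Nuisance smoothness: $\|\mu\|_{\alpha,\gamma_1}\le M$ and $\|\pi\|_{\beta,\gamma_2}\le M$.
3. Curve smoothness: the order-$\sigma$ norm of $\theta_0$ is at most $M$.

No smoothness is imposed on $p$. When $\sigma=\alpha$, which is the case discussed by BK, the third assumption follows from the second. We set $\gamma=\gamma_1+\gamma_2$ and
$$R_n(\widehat\theta,\mathbf s)=\sup_{\mathbb P\in\mathcal P(\mathbf s)}\mathbb E\{\widehat\theta-\theta_0(t)\}^2 .$$
The *oracle rate* is $n^{-2\sigma/(2\sigma+1)}$.

Our estimator uses only $M$ and an integer $L\ge2$ such that all five indices lie in $[1/L,L]$. In the upper bounds, constants in $\lesssim$ depend only on $d,L,M$ and a slack parameter $\eta$ introduced below.

### 1.2 Literature review

Doubly-robust estimators of $\theta_0$ were developed by Kennedy et al. (2017), Semenova and Chernozhukov (2021), and Colangelo and Lee (2026). Their error is an oracle term plus a product of nuisance errors. Kim and Wang (2026) obtain minimax integrated rates when $\mu$ lies in a reproducing kernel Hilbert space.

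The closest result is Theorem 3.1 of BK, which builds on the higher-order influence functions of Robins et al. (2008, 2017). With $k$ basis functions, bandwidth $h$ and fixed order $m$, it gives a bias of order
$$h^{\alpha\wedge\beta}+k^{-\gamma/d}+\|\widehat\mu-\mu\|\,\|\widehat\pi-\pi\|\,\|\widehat g-g\|_\infty^{m-1},$$
where $g$ is the joint density of $(A,X)$ at $A=t$. The variance is of order $\sum_{l\le m}k^{l-1}/(nh)^l$. The oracle rate follows if $\sigma=\alpha\le\beta$, $\gamma/2\ge d/4$, the last bias term is negligible, and $h$ is chosen using $\alpha$. Zhang, Liu and Zhang (2026) extend the method to implicitly defined curves. They also obtain a rate governed by $\alpha\wedge\beta$ under the $d/4$ condition.

For scalar functionals, Liu et al. (2021) tune second-order estimators by the method of Lepski (1990), assuming a sufficiently smooth covariate density. Kennedy et al. (2024) derive minimax rates for conditional effects of a binary treatment. A rough covariate density is known to slow estimation of a variance (Aronow and Lopatto, 2026), a conditional effect (Hou and Li, 2026), and an expected conditional covariance (Park, 2026, as reported in arXiv:2612.45279).

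### 1.3 Main contributions

The results are expressed through one number. For $\xi\in[0,1]$, let
$$e_\mu=\frac{1-\xi}{\alpha},\qquad e_\pi=\frac{\xi}{\beta},\qquad e_x=d\Big(\frac{1-\xi}{\gamma_1}\wedge\frac{\xi}{\gamma_2}\Big),$$
and define
$$G(\xi)=\min\Big\{e_\mu+e_x,\ e_\pi+e_x,\ 1+\frac{e_\mu+e_\pi+e_x}{2}\Big\},\qquad
\Gamma=\max\Big\{2,\ \frac d\gamma,\ \max_{\xi}G(\xi)\Big\}. \tag{1}$$

Our main result, Theorem 3.3, gives a single estimator such that, for every $\mathbf s$ in the stated range,
$$R_n(\widehat\theta,\mathbf s)\lesssim\Big(\frac{\log n}{n}\Big)^{2\sigma/(2\sigma+1)}+n^{-2/\Gamma+o(1)}.$$
The first term dominates when $\Gamma<2+1/\sigma$. Theorem 4.1 shows that this threshold is sharp for all values of the indices, and that the logarithm is necessary. It also gives conditions under which the exponent $2/\Gamma$ is optimal. Proposition 4.2 shows that no estimator attains the minimax exponent in all the models $\mathcal P(\mathbf s)$.

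## 2 Doubly-robust estimators

Until Section 3.5 we use two independent samples of size $n$: a training sample $D^n$ and an estimation sample $Z^n$. The nuisance estimators may converge slowly. What matters is that they inherit the unknown smoothness of their targets.

**Lemma 2.1.** *Let $m=(d+4)L^3$. From $D^n$ one can construct $\widehat\mu\in[-1,1]$ and $\widehat\pi\in[1/M,M]$, using only $d,L,M$, with the following property. Put*
$$u=\pi/\widehat\pi-1,\qquad v=\mu-\widehat\mu,\qquad \varepsilon=\|u\|_\infty\vee\|v\|_\infty .$$
*With probability $1-O(n^{-2})$,*
$$\|v\|_{\alpha,\gamma_1}+\|u\|_{\beta,\gamma_2}\lesssim1,\qquad \varepsilon\lesssim n^{-1/m}. \tag{2}$$

Let $h\le1$ be a power of two, and let $I$ be the dyadic interval of length $h$ containing $t$. Let $K(a)$ be the kernel, evaluated at $(t,a)$, of the Lebesgue projection onto polynomials of degree at most $L$ on $I$. The Legendre expansion gives $|K|\le(L+1)^2h^{-1}\mathbf 1_I$ and $\int K^2\le(L+1)^2/h$. By polynomial reproduction, $\theta_h=\int K\theta_0$ satisfies
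$$|\theta_h-\theta_0(t)|\le C_0h^\sigma,\qquad C_0=C_0(L,M). \tag{3}$$

The oracle estimator is
$$\widetilde\theta_h=\mathbb P_n\Big[\frac{K(A)\{Y-\mu(W)\}}{\pi(A\mid X)}+\int K(a)\mu(a,X)\,da\Big].$$
It has mean $\theta_h$ and variance at most $2M(L+1)^2/(nh)$. Replacing $(\mu,\pi)$ by $(\widehat\mu,\widehat\pi)$ gives the first-order estimator $\widehat\theta_h^{(1)}$.

**Lemma 2.2.** *Given $D^n$, the difference $\widehat\theta_h^{(1)}-\widetilde\theta_h$ has mean $\langle Ku,v\rangle$ and variance $O\{\varepsilon^2/(nh)\}$.*

*Proof.* The conditional mean of $\widehat\theta^{(1)}_h$ is $\langle K,(1+u)v+\widehat\mu\rangle=\theta_h+\langle Ku,v\rangle$. The difference is an average of independent terms bounded by $C\varepsilon\{|K(A)|+1\}$. ∎

## 3 Higher-order estimators

### 3.1 Preliminaries

For any function $\psi$,
$$\langle\psi,v\rangle=\langle\psi,(1+u)v\rangle-\langle\psi u,v\rangle. \tag{4}$$
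The first term on the right is the mean of the observable quantity $\psi(W)\{Y-\widehat\mu(W)\}/\widehat\pi(A\mid X)$. The second has the same form as the left side, with an extra small factor $u$. Iterating (4), with a projection at each step, produces higher-order corrections.

We split each step by resolution, separately in $a$ and in $x$, and keep the pieces whose variance is small. The selection rule involves no smoothness index. The main point of the analysis is that the discarded pieces are negligible in all the models at once.

Several ingredients come from earlier work. Removing high-variance pieces of a higher-order expansion is due to Robins et al. (2008; 2017, Section 9). Separate resolutions in different coordinates were used for anisotropic adaptation by Neumann (2000). Expanding an inverse Gram matrix around an empirical one follows Liu et al. (2017).

### 3.2 Notation

Fix $\eta\in(0,1)$, put $N=n^{1-\eta}$, and let $J$ be the largest integer with $2^{dJ}\le N$. A *level* is a pair of integers $\lambda=(i_\lambda,j_\lambda)$ with $0\le i_\lambda\le\lceil L\log_2n\rceil$ and $0\le j_\lambda\le J$. We write $|\lambda|=2^{i_\lambda+dj_\lambda}$ and apply $\wedge,\vee$ coordinatewise.

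Let $\Pi^A_i$ be the $L_2(da)$ projection onto piecewise polynomials of degree at most $L$ on the dyadic intervals of length $2^{-i}$. For $1\le k\le m$, let $\Pi^X_{j,k}$ be the $L_2(p)$ projection onto piecewise polynomials of degree at most $kL$ on the dyadic cubes of side $2^{-j}$. Projections with resolution $-1$ are zero. Define
$$\Delta^k_{(i,j)}=(\Pi^A_i-\Pi^A_{i-1})\otimes(\Pi^X_{j,k}-\Pi^X_{j-1,k}).$$
We use the same symbol for its kernel with respect to $da\,p(x)\,dx$.

Let $B_{(i,j)}$ be the operator, and also the kernel, of Lebesgue averaging over dyadic boxes with side $2^{-(i-1)_+}$ in $a$ and sides $2^{-(j-1)_+}$ in $x$. Let $\overline p$ be the Lebesgue projection of $p$ onto piecewise polynomials of degree at most $3mL$ on the cubes of side $2^{-J}$.

The kernels $\Delta_\lambda^k$ depend on $p$, but they can be estimated almost without bias.

**Lemma 3.1.** *From a fixed fraction of $Z^n$ one can construct kernels $\widehat\Delta^k_\lambda$ and a function $\widehat p$ such that:*

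1. *$|\widehat\Delta^k_\lambda|\lesssim B_\lambda$ and $|\widehat p|\lesssim1$ for every sample.*
2. *$|\mathbb E\widehat\Delta^k_\lambda-\Delta^k_\lambda|\lesssim B_\lambda/n$ and $|\mathbb E\widehat p-\overline p|\lesssim1/n$.*
3. *Replacing one observation changes $\widehat\Delta^k_\lambda(w,w')$ by at most $e(x)B_\lambda(w,w')$, and $\widehat p(x)$ by at most $e(x)$, for some function $e\ge0$ with $\int e\lesssim1/n$.*

### 3.3 The estimator

A *path* of length $l\le m$ is a sequence of levels $\omega=(\lambda_1,\nu_1,\dots,\lambda_l,\nu_l)$. It defines the functions
$$\psi_0=K,\qquad \psi_k=\Delta^k_{\nu_k}\big(\psi_{k-1}\,\Delta^k_{\lambda_k}u\big),\quad 1\le k\le l .$$
The path is *kept* if every step $k\le l$ satisfies at least one of the conditions
$$|\lambda_k\wedge\nu_k|\le N, \tag{5a}$$
$$i_{\nu_k}+\sum_{r\le k}i_{\lambda_r}+d\,(j_{\lambda_k}\wedge j_{\nu_k})\le\log_2(N/h). \tag{5b}$$

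**Algorithm 1.**

1. Compute $\widehat\mu,\widehat\pi$ from $D^n$ and $\widehat\theta^{(1)}_h$ from $Z^n$.
2. Split $Z^n$ into $4m+1$ folds of nearly equal size. On $3m$ *design folds*, use Lemma 3.1 to obtain mutually independent estimates $\widehat\Delta^k,\widetilde\Delta^k,\widehat p_k$ for $k\le m$. Here $\widetilde\Delta^k$ is a second copy of $\widehat\Delta^k$. Write $\mathbb P^{(1)},\dots,\mathbb P^{(m+1)}$ for averages over the remaining *data folds*.
3. For each kept path of length $l\geq1$, set $\widehat\psi_0=K$ and compute
$$\widehat u_k(w)=\mathbb P^{(k)}\Big[\frac{\widetilde\Delta^k_{\lambda_k}(w,W)}{\widehat\pi(A\mid X)}-\int\widetilde\Delta^k_{\lambda_k}\{w,(a',X)\}\,da'\Big],$$
$$\widehat\psi_k(w)=\int\widehat\Delta^k_{\nu_k}(w,w')\,\widehat\psi_{k-1}(w')\,\widehat u_k(w')\,\widehat p_k(x')\,dw',$$
$$T_\omega=\mathbb P^{(m+1)}\Big[\widehat\psi_l(W)\,\frac{Y-\widehat\mu(W)}{\widehat\pi(A\mid X)}\Big].$$
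4. With $l(\omega)$ the length of $\omega$, return
$$\widehat\theta_h=\widehat\theta^{(1)}_h+\sum_{\omega\text{ kept}}(-1)^{l(\omega)}T_\omega .$$

There are $O\{(\log n)^{4m}\}$ paths.

### 3.4 Upper bound on the risk

**Theorem 3.2.** *There is $c=c(d,L,\eta)>0$ such that, for all $\mathbf s\in[1/L,L]^5$, $\mathbb P\in\mathcal P(\mathbf s)$, $t\in[0,1]$, and dyadic $h$ satisfying*
$$n^{-1}\le h\le n^{2/\Gamma-1-2\eta}, \tag{6}$$
*we have*
$$\mathbb E(\widehat\theta_h-\widetilde\theta_h)^2\lesssim\frac{n^{-c}}{nh}.$$

In the range (6), $\widehat\theta_h$ therefore has the same limit distribution as the oracle on the scale $(nh)^{-1/2}$. If $\sigma$ is known and $\Gamma<2+1/\sigma$, we may take $\eta$ small and $h\asymp n^{-1/(2\sigma+1)}$. This gives the oracle rate without a logarithm.

To interpret $\Gamma$, consider perturbations of $\mu$ and $\pi$ of sizes $\epsilon^{1-\xi}$ and $\epsilon^{\xi}$. Together they can create confounding of size $\epsilon$. Smoothness allows them to occupy treatment windows of lengths $\epsilon^{e_\mu}$ and $\epsilon^{e_\pi}$, over shared covariate cubes of volume $\epsilon^{e_x}$. The first two entries of $G$ describe when the boxes of one perturbation contain many observations. The third describes when there are enough pairs of observations to detect their product.

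### 3.5 Hyperparameter tuning

For each fixed $\eta$, Theorem 3.2 implies
$$\mathbb E(\widehat\theta_h-\theta_h)^2\le\frac{4M(L+1)^2}{nh}\quad\text{for all }h\text{ satisfying (6)}, \tag{7}$$
once $n$ exceeds a threshold depending only on $(d,L,M,\eta)$. We can therefore fix a sequence $\eta_n\to0$, depending only on $(d,L,M)$, for which (7) holds for all large $n$. We use this sequence in Algorithm 2.

The bandwidth is selected by Lepski's rule, after the median device of Nemirovski and Yudin (1983).

**Algorithm 2.** Given $n$ observations in total:

1. Let $k_n$ be the smallest odd integer exceeding $16\log n$, and let $n_0=\lfloor n/(2k_n)\rfloor$. Form $k_n$ disjoint blocks of size $2n_0$.
2. For each dyadic $h\in[1/n_0,1]$, run Algorithm 1 on each block with $\eta=\eta_{n_0}$. Let $\overline\theta_h$ be the median of the results, and set $\varsigma_h^2=4M(L+1)^2/(n_0h)$.
3. Let $\widehat h$ be the largest grid value $h$ such that $|\overline\theta_h-\overline\theta_{h'}|\le6\varsigma_{h'}$ for all grid values $h'\le h$.
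4. Return $\widehat\theta=\overline\theta_{\widehat h}$, truncated to $[-1,1]$.

**Theorem 3.3.** *For all $\mathbf s\in[1/L,L]^5$ and $t\in[0,1]$,*
$$R_n(\widehat\theta,\mathbf s)\le C\Big(\frac{\log n}{n}\Big)^{2\sigma/(2\sigma+1)}+n^{-2/\Gamma+o(1)},$$
*where $C$ and the $o(1)$ term depend only on $(d,L,M)$.*

We compare this with BK when $\sigma=\alpha$.

First, $G(\xi)\le e_\mu+e_x<1/\alpha+d/\gamma$ for every $\xi$. Their condition $\gamma/2\ge d/4$ therefore implies $\Gamma<2+1/\alpha$ for every $\beta>0$. The restriction $\alpha\le\beta$ is unnecessary.

Second, suppose $\alpha\le\beta$. Then $e_\mu+e_\pi\le1/\alpha$, so $G$ is at most the average of $2+1/\alpha$ and $d/\gamma$. The bound becomes
$$R_n(\widehat\theta,\mathbf s)\lesssim(\log n/n)^{2\alpha/(2\alpha+1)}+n^{-2\gamma/d+o(1)}. \tag{8}$$
The first term dominates as soon as $\gamma/2>(d/4)\cdot2\alpha/(2\alpha+1)$.

Third, for $\alpha\le\beta$ and $\gamma/2<d/4$, BK obtain the rate $n^{-2/\{1+d/(2\gamma)+1/\alpha\}}$ by assuming that their density error term is negligible. The bound (8) is polynomially faster when $2<d/\gamma<2+2/\alpha$. When $d/\gamma>2+2/\alpha$ their rate is faster, but Theorem 4.1 shows that it cannot be attained without an additional assumption such as theirs.

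## 4 Lower bounds and the price of adaptation

Fix $t\in(0,1)$. For $\tau>0$, define
$$G_\tau(\xi)=1+\tfrac12\big[\min\{e_\mu+e_\pi,\ e_\mu+1/\tau,\ e_\pi+1/\tau\}+e_x\big].$$
Comparing term by term with (1) gives
$$G(\xi)>2+1/\tau\quad\Longrightarrow\quad G_\tau(\xi)\ge\tfrac12\{G(\xi)+2+1/\tau\}. \tag{9}$$

**Theorem 4.1.** *Let $\check\theta$ be any sequence of estimators.*

*(a) With $\underline\Gamma=\max\{2+1/\sigma,\ d/\gamma,\ \max_\xi G_\sigma(\xi)\}$,*
$$R_n(\check\theta,\mathbf s)\ge n^{-2/\underline\Gamma-o(1)}.$$

*(b) If $R_n(\check\theta,\mathbf s')\lesssim n^{-2\sigma/(2\sigma+1)-c}$ for some $\mathbf s'$ and $c>0$, then*
$$R_n(\check\theta,\mathbf s)\gtrsim(\log n/n)^{2\sigma/(2\sigma+1)}.$$

*(c) Suppose $\gamma_1\ge d/4$ and $\Gamma>2+1/\alpha$. Put $\mathbf s_\tau=(\tau,\tau,\beta,d,\gamma_2)$. If*
$$R_n(\check\theta,\mathbf s_\tau)\le n^{-2\tau/(2\tau+1)+o(1)}\quad\text{for every }\tau\in\big((\Gamma-2)^{-1},\alpha\big), \tag{10}$$
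*then $R_n(\check\theta,\mathbf s)\ge n^{-2/\Gamma-o(1)}$.*

By (9), $\Gamma>2+1/\sigma$ implies $\underline\Gamma>2+1/\sigma$. Part (a) thus shows that, beyond our threshold, every estimator misses the oracle rate by a power of $n$. It also shows that (8) has the minimax exponent whenever $\sigma=\alpha\le\beta$. Part (b) is the usual logarithmic cost of pointwise adaptation (Lepski, 1990; Brown and Low, 1996).

Each model $\mathbf s_\tau$ lies strictly inside the oracle region, since its function $G$ is at most $1+1/\tau$ and its ratio $d/\gamma$ is below one. Our estimator therefore satisfies (10) when $L$ is large enough to cover these models. By part (c), it has the best exponent among estimators that do so. This exponent can be strictly worse than the minimax one.

**Proposition 4.2.** *Let $d=8$ and $\mathbf s=(3,3,1/3,2,1)$. The minimax risk over $\mathcal P(\mathbf s)$ is $n^{-3/4+o(1)}$. Every estimator satisfying (10) has risk at least $n^{-9/13-o(1)}$. Algorithm 2 with $L\ge8$ satisfies (10) and has risk $n^{-9/13+o(1)}$.*

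Polynomial costs of adaptation are known for linear functionals over certain pairs of convex classes (Cai and Low, 2005). Here the cause is confounding. A narrow bump in the observed regression of $Y$ on $A$ may be a real effect, or it may be produced by a narrow change in how treatment is assigned. Knowing that the curve is smooth rules out the first explanation. An adaptive estimator must allow for both.

## 5 Conclusions and future directions

One estimator attains the oracle exponent in every model $\mathcal P(\mathbf s)$ within the chosen smoothness range where that exponent is attainable. Strictly inside this region, its only loss is the unavoidable logarithm.

Some questions remain. On the boundary $\Gamma=2+1/\sigma$, our bounds agree only up to $n^{o(1)}$. Beyond it, we have proved optimality of the exponent when $\underline\Gamma=\Gamma$ and in the setting of Theorem 4.1(c), but not otherwise. Faster adaptive rates may be possible when $p$ is smooth. Finally, the construction uses many folds and has large constants, so a practical version needs further work.

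## Appendix A. Proofs of Lemmas 2.1 and 3.1

### A.1 Proof of Lemma 2.1

Partition $[0,1]^{d+1}$ into cubes $I'\times Q$ of side $\ell\asymp n^{-1/(d+4)}$. On each cube, let $\widetilde\mu$ be the average outcome, and let
$$\widetilde\pi=\frac{\#\{i:W_i\in I'\times Q\}}{\ell\,\#\{i:X_i\in Q\}},$$
truncated to $[1/M,M]$. We use the convention $0/0=0$.

The population versions are weighted averages of $\mu$ and $\pi$ over the cube. Both functions are Hölder of order $1/L$, and $n\ell^{d+1}\asymp\ell^{-3}$. Bernstein's inequality and a union bound give
$$\|\widetilde\mu-\mu\|_\infty+\|\widetilde\pi-\pi\|_\infty\lesssim\ell^{1/L}$$
with probability $1-O(n^{-2})$.

Let $\phi$ be a smooth probability density compactly supported in $(0,1)^{d+1}$. Put $b=\ell^{1/L^2}$ and
$$\mathcal Sf(w)=\int f\{(1-b)w+bw'\}\phi(w')\,dw'.$$
Set $\widehat\mu=\mathcal S\widetilde\mu$ and $\widehat\pi=\mathcal S\widetilde\pi$.

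The operator $\mathcal S$ preserves upper and lower bounds and does not increase any norm $\|\cdot\|_{\alpha,\gamma}$. After a change of variables, derivatives can be placed on $\phi$. Hence all derivatives of $\mathcal S(\widetilde\mu-\mu)$ of order at most $L$ are $O(b^{-L}\ell^{1/L})=O(1)$. It follows that
$$\|\widehat\mu\|_{\alpha,\gamma_1}\lesssim1,\qquad \|\widehat\mu-\mu\|_\infty\lesssim b^{1/L}\asymp n^{-1/m}.$$
The same argument applies to $\widehat\pi$. Since $\widehat\pi\ge1/M$, the product and chain rules give the claims for $u$. ∎

### A.2 Proof of Lemma 3.1

Let $Q$ be a dyadic cube of side $2^{-j}$, with $j\le J$. Let $b_Q$ be the rescaled basis of polynomials of degree at most $kL$ that is orthonormal under the uniform law on $Q$, extended by zero outside $Q$. The kernel of $\Pi^X_{j,k}$ is
$$\sum_Q2^{dj}b_Q(x)^T\Omega_Q^{-1}b_Q(x'),\qquad \Omega_Q=2^{dj}\,\mathbb E\{b_Q(X)b_Q(X)^T\}.$$
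The eigenvalues of $\Omega_Q$ lie in $[1/M,M]$.

Put $R=\lceil3/\eta\rceil$ and divide the fold into $R+1$ parts. Let $\widehat\Omega_0,\dots,\widehat\Omega_R$ be the empirical versions of $\Omega_Q$ on these parts, with eigenvalues truncated to $[1/(2M),2M]$. Replace $\Omega_Q^{-1}$ by
$$\widehat H_Q=\sum_{r=0}^R\Big\{\prod_{q=1}^r(\mathrm{Id}-\widehat\Omega_0^{-1}\widehat\Omega_q)\Big\}\widehat\Omega_0^{-1}.$$
This defines $\widehat\Delta^k_\lambda$. The matrices $\widehat H_Q$ are bounded, which proves claim 1 for the kernels.

Since $2^{dj}\le n^{1-\eta}$, Bernstein's inequality shows that each untruncated matrix is within $n^{-\eta/3}$ of $\Omega_Q$, except with probability $C\exp(-cn^{\eta/3})$. In particular, $\mathbb E\widehat\Omega_q=\Omega_Q+O(1/n)$. Independence and the geometric sum give
$$\mathbb E(\widehat H_Q\mid\widehat\Omega_0)=\Omega_Q^{-1}-(\mathrm{Id}-\widehat\Omega_0^{-1}\Omega_Q)^{R+1}\Omega_Q^{-1}+O(1/n).$$
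The middle term has expectation $O(1/n)$, which proves claim 2.

Eigenvalue truncation is the Frobenius projection onto a convex set. Thus $\widehat H_Q$ is a Lipschitz function of the untruncated matrices. Replacing one observation changes it for at most two cubes at each resolution, by $O(2^{dj}/n)$. Claim 3 holds with $e$ a sum of at most four functions $C2^{dj}n^{-1}\mathbf 1_Q$.

Finally, let $\widehat p$ be the unbiased projection estimator of $\overline p$, truncated at a constant that exceeds the uniform bound on $|\overline p|$ by one. Claim 1 is immediate. Claim 2 follows from the same Bernstein bound. Replacing one observation changes $\widehat p$ by $O(2^{dJ}/n)$ on at most two cubes of side $2^{-J}$, which gives claim 3. ∎

## Appendix B. Proof of Theorem 3.2

We condition on $D^n$ until the last step. Note that $\varepsilon\lesssim1$ for every $D^n$. We use three facts.

* **Fact 1.** $|\Delta^k_\lambda|\lesssim B_\lambda$, by the kernel formula in A.2. All the projections are bounded on $L_1$ and $L_\infty$.
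* **Fact 2.** Under (2),
$$\|\Delta^k_\nu v\|_\infty\lesssim2^{-(\alpha i_\nu\vee\gamma_1j_\nu)},\qquad\|\Delta^k_\lambda u\|_\infty\lesssim2^{-(\beta i_\lambda\vee\gamma_2j_\lambda)}.$$
To see this, use Taylor approximation in either argument and boundedness of the projections in the other.
* **Fact 3.** As operators, $B_\lambda B_\kappa=B_{\lambda\wedge\kappa}$. Pointwise,
$$B_\lambda(w,w')B_\kappa(w,w')\le|\lambda\wedge\kappa|\,B_{\lambda\vee\kappa}(w,w').$$
Both statements follow because the partitions are nested in each argument.

### B.1 Bias

Assume (2).

**Step 1: the mean of a correction.** The statistic $T_\omega$ is multilinear in independent factors, so its mean is obtained by replacing each factor by its mean. By claims 1 and 2 of Lemma 3.1, we may then substitute the true kernels and $\overline p$, at a cost $O(1/n)$.

After this substitution, every function integrated against $\overline p$ is a polynomial in $x$ of degree at most $3mL$ on each cube of side $2^{-J}$. We can therefore replace $\overline p$ by $p$. This gives
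$$\mathbb ET_\omega=\langle\psi_l,(1+u)v\rangle+O(1/n). \tag{11}$$

**Step 2: extending a path.** We claim that
$$\langle\psi_{l-1}u,v\rangle=\sum_{\lambda_l,\nu_l}\langle\psi_l,v\rangle+O(N^{-\gamma/d}+n^{-1}). \tag{12}$$
Write $\psi=\psi_{l-1}$ and $\Pi=\Pi^X_{J,l}$. Fact 1 gives $\|\psi\|_1\lesssim1$. By self-adjointness,
$$\langle\psi_l,v\rangle=\langle\psi\,\Delta^l_{\lambda_l}u,\Delta^l_{\nu_l}v\rangle .$$
The sums over levels telescope. The finest projection in $a$ changes $u$ and $v$ by $O(1/n)$ uniformly, so the sum in (12) equals $\langle\psi\,\Pi u,\Pi v\rangle+O(1/n)$.

With $u^\perp=u-\Pi u$ and $v^\perp=v-\Pi v$,
$$\langle\psi u,v\rangle-\langle\psi\,\Pi u,\Pi v\rangle=\langle\psi u,v^\perp\rangle+\langle\psi v,u^\perp\rangle-\langle\psi u^\perp,v^\perp\rangle .$$
Here $\|u^\perp\|_\infty\lesssim2^{-J\gamma_2}$ and $\|v^\perp\|_\infty\lesssim2^{-J\gamma_1}$, so the last term is $O(2^{-J\gamma})$.

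Let $u^\circ$ be the piecewise Taylor polynomial of $u$ in $x$ on the cubes of side $2^{-J}$. Since $\psi$ has piecewise degree at most $(l-1)L$ in $x$, the product $\psi u^\circ$ is in the range of $\Pi$. Hence
$$\langle\psi u,v^\perp\rangle=\langle\psi(u-u^\circ),v^\perp\rangle=O(2^{-J\gamma}).$$
The second term is handled in the same way. This proves (12).

**Step 3: telescoping.** Call a path *dropped* if it is not kept but all its proper initial segments are kept. Define
$$\operatorname{ord}(\omega)=(\alpha i_{\nu_l}\vee\gamma_1j_{\nu_l})+\sum_{k\le l}(\beta i_{\lambda_k}\vee\gamma_2j_{\lambda_k}). \tag{13}$$
Facts 1 and 2 give $|\langle\psi_l,v\rangle|\lesssim2^{-\operatorname{ord}(\omega)}$.

Start from the bias $\langle Ku,v\rangle$ in Lemma 2.2 and apply (12). Apply (4) to each kept extension, and repeat up to length $m$. By (11), the resulting terms $(-1)^{l-1}\langle\psi_l,(1+u)v\rangle$ cancel the means of the corrections. The final remainders satisfy $|\langle\psi_mu,v\rangle|\lesssim\varepsilon^m\lesssim1/n$. Therefore
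$$|\mathbb E(\widehat\theta_h-\widetilde\theta_h)|\lesssim(\log n)^{4m}\Big\{N^{-\gamma/d}+n^{-1}+\max_{\omega\text{ dropped}}2^{-\operatorname{ord}(\omega)}\Big\}. \tag{14}$$

**Step 4: dropped paths are negligible.** Let $\omega$ be dropped and put $z=\operatorname{ord}(\omega)$. Failure of (5a) implies $z>0$. Let $\xi$ be the fraction of $z$ contributed by the sum over $k$ in (13). At this value of $\xi$,
$$i_{\nu_l}\le ze_\mu,\qquad\sum_{k\le l}i_{\lambda_k}\le ze_\pi,\qquad d(j_{\lambda_l}\wedge j_{\nu_l})\le ze_x .$$
Since $\Gamma\ge2$, condition (6) gives $1/h\ge N^{1-2/\Gamma}$. Both (5a) and (5b) fail at the last step, so
$$z\{(e_\mu\wedge e_\pi)+e_x\}>\log_2N,\qquad z(e_\mu+e_\pi+e_x)>(2-2/\Gamma)\log_2N .$$
Because $G(\xi)\le\Gamma$, either $(e_\mu\wedge e_\pi)+e_x\le\Gamma$ or $e_\mu+e_\pi+e_x\le2\Gamma-2$. In both cases $z>\Gamma^{-1}\log_2N$.

We also have $\gamma/d\ge1/\Gamma$. By (14) and (6), the squared bias is therefore at most a constant times
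$$(\log n)^{8m}N^{-2/\Gamma}\le(\log n)^{8m}n^{-2/\Gamma+\eta}\le(\log n)^{8m}\frac{n^{-\eta}}{nh}. \tag{15}$$

### B.2 Variance

This part does not use (2). Fix a path, and let $\mathcal G$ be the $\sigma$-field generated by the design folds.

**Step 1: the design folds.** The mean $\mathbb E(T_\omega\mid\mathcal G)$ is obtained by replacing each $\widehat u_k$ by
$$\overline u_k(w)=\int\widetilde\Delta^k_{\lambda_k}(w,w')u(w')p(x')\,dw'=O(\varepsilon)$$
and pairing the last function in the recursion with $(1+u)v$. The $k$th function in this recursion is dominated by a multiple of $B_{\nu_k}\cdots B_{\nu_1}|K|$. This dominating function depends only on $a$ and has bounded integral.

By claim 3 of Lemma 3.1, replacing one design observation inserts a factor $e(x)$ at one stage. The change at that stage has $L_1$ norm $O(1/n)$, and all later stages are bounded on $L_1$. Thus $\mathbb E(T_\omega\mid\mathcal G)$ changes by $O(\varepsilon/n)$. The Efron–Stein inequality gives
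$$\operatorname{var}\{\mathbb E(T_\omega\mid\mathcal G)\}\lesssim\varepsilon^2/n .$$

**Step 2: the data folds.** Given $\mathcal G$, reveal the data folds in order. The conditional mean of $T_\omega$ after fold $k\le l$ has the form
$$\int\widehat\psi_{k-1}\widehat u_kf_k\,dw,$$
where $f_k$ is $\mathcal G$-measurable and $\|f_k\|_\infty\lesssim\varepsilon$.

Each summand in $\widehat u_k(w)$ is bounded by $CB_{\lambda_k}(w,W)$. Indeed, its integral term vanishes when $i_{\lambda_k}\ge1$, and $B_{\lambda_k}$ does not depend on the treatment when $i_{\lambda_k}=0$. The $k$th martingale increment therefore has conditional variance at most
$$C\varepsilon^2n^{-1}\big\|B_{\lambda_k}|\widehat\psi_{k-1}|\big\|_2^2\le C\varepsilon^2n^{-1}\|\widehat\psi_{k-1}\|_2^2 .$$
The last fold contributes at most $C\|\widehat\psi_l\|_2^2/n$. Together with Step 1, this yields
$$\operatorname{var}(T_\omega)\lesssim\frac{\varepsilon^2}{nh}+\frac1n\sum_{k=1}^l\mathbb E\|\widehat\psi_k\|_2^2. \tag{16}$$

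**Step 3: a recursion for second moments.** The bound on the summands also gives
$$|\mathbb E\{\widehat u_k(w)\widehat u_k(w')\mid\mathcal G\}|\lesssim\varepsilon^2+n^{-1}B_{\lambda_k}(w,w').$$
Define nonnegative kernels by $F_0(w,w')=h^{-2}\mathbf 1_I(a)\mathbf 1_I(a')$ and
$$F_k=(B_{\nu_k}\otimes B_{\nu_k})\big\{F_{k-1}\cdot(\varepsilon^2+n^{-1}B_{\lambda_k})\big\},$$
where the product inside the braces is pointwise. Independence of the folds and induction give
$$|\mathbb E\{\widehat\psi_k(w)\widehat\psi_k(w')\mid\mathcal G\}|\lesssim F_k(w,w').$$

For a level $\kappa$, let
$$\Lambda_k(\kappa)=\iint F_k(w,w')B_\kappa(w,w')\,dw\,dw',\qquad S_k=\max_\kappa\Lambda_k(\kappa).$$
The kernel $F_k$ is constant on products of the boxes of $B_{\nu_k}$. Hence
$$\mathbb E\|\widehat\psi_k\|_2^2\lesssim\int F_k(w,w)\,dw=\Lambda_k(\nu_k)\le S_k .$$
Direct calculation gives $\Lambda_0(\kappa)\le2^{i_\kappa}\wedge h^{-1}$. With $\kappa'=\kappa\wedge\nu_k$, Fact 3 gives
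$$\Lambda_k(\kappa)\le\varepsilon^2\Lambda_{k-1}(\kappa')+\frac{|\lambda_k\wedge\kappa'|}{n}\,\Lambda_{k-1}(\lambda_k\vee\kappa'). \tag{17}$$

Now $2^{dJ}\le n$ and $i_{\lambda\wedge\kappa}+i_{\lambda\vee\kappa}=i_\lambda+i_\kappa$. Induction in (17) thus shows that, for every path,
$$\Lambda_k(\kappa)\lesssim2^{\,i_\kappa+\sum_{r\le k}i_{\lambda_r}}. \tag{18}$$

**Step 4: kept paths.** Under (5a), the second term in (17) is at most $n^{-\eta}S_{k-1}$. Under (5b), inequality (18) bounds it by a constant times
$$n^{-1}\,2^{\,d(j_{\lambda_k}\wedge j_{\nu_k})+i_{\nu_k}+\sum_{r\le k}i_{\lambda_r}}\le n^{-\eta}/h .$$
Since $S_0\le1/h$, it follows that $S_k\lesssim(\varepsilon^2+n^{-\eta})/h$ for all $k\ge1$. Insert this in (16), sum the standard deviations over paths, and use Lemma 2.2. The result is
$$\operatorname{var}(\widehat\theta_h-\widetilde\theta_h)\lesssim(\log n)^{8m}\,\frac{\varepsilon^2+n^{-\eta}}{nh}. \tag{19}$$

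On the event (2), inequalities (15) and (19) give the desired bound for any $c<\eta\wedge(2/m)$. Off this event, (19) still holds, and $\langle Ku,v\rangle$ and each $\mathbb ET_\omega$ are $O(1)$. The complement therefore contributes $O\{n^{-2}(\log n)^{8m}\}$ to the unconditional second moment. This proves the theorem. ∎

## Appendix C. Proof of Theorem 3.3

It suffices to consider large $n$. Let $h_*$ be the largest grid value such that
$$h_*\le n_0^{2/\Gamma-1-2\eta_{n_0}}\qquad\text{and}\qquad C_0h_*^\sigma\le\varsigma_{h_*}.$$
It exists for all large $n$, uniformly in $\mathbf s$, because $\Gamma$ is bounded on $[1/L,L]^5$. By maximality,
$$\varsigma_{h_*}^2\le C\big\{n_0^{-2\sigma/(2\sigma+1)}+n_0^{-2/\Gamma+2\eta_{n_0}}\big\},\qquad C=C(L,M).$$

Fix a grid value $h\le h_*$. By (7) and Chebyshev's inequality, each block estimate is within $2\varsigma_h$ of $\theta_h$ with probability at least $3/4$. By Hoeffding's inequality, the median has the same property with probability at least $1-e^{-k_n/8}\ge1-n^{-2}$.

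Using (3) and a union bound, with probability $1-O(n^{-2}\log n)$ we have
$$|\overline\theta_h-\theta_0(t)|\le3\varsigma_h\quad\text{for all grid values }h\le h_* .$$
On this event $h_*$ passes the test in Algorithm 2. Hence $\widehat h\ge h_*$ and
$$|\overline\theta_{\widehat h}-\theta_0(t)|\le6\varsigma_{h_*}+3\varsigma_{h_*}.$$
Off the event, the error of $\widehat\theta$ is at most $2$. Since $n_0\asymp n/\log n$, the theorem follows. ∎

## Appendix D. Proof of Theorem 4.1

Throughout, $Y\in\{-1,1\}$ and $c_1>0$ is a sufficiently small constant. Constants may depend on the indices and on $t$.

We use the method of two mixtures (Tsybakov, 2009, Theorem 2.15). Suppose two priors induce laws of the data whose total variation distance tends to zero. Suppose also that they place $\theta_0(t)$ on opposite sides of a gap of width $\epsilon$, with probability tending to one. Then every estimator has Bayes risk $\gtrsim\epsilon^2$ under at least one of them.

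Choose a smooth $\chi_0$ supported in $[-1,1]$ with $\sum_{k\in\mathbb Z}\chi_0^2(\cdot-k)=1$, and put $\chi=\{\chi_0-\chi_0(\cdot-2)\}/\sqrt2$. Then
$$\sum_k\chi^2(\cdot-k)=1,\qquad\int\chi=0,\qquad\chi(0)\ne0 .$$

### D.1 The oracle bound and part (b)

Let $p=\pi=1$. Under $\mathbb P_0$ take $\mu=0$, and under $\mathbb P_1$ take $\mu=c_1h^\sigma\chi\{(a-t)/h\}$. Then $\mathbb P_0$ belongs to every model, and $\mathbb P_1\in\mathcal P(\mathbf s)$. The likelihood ratio of the sample has second moment
$$\Big(1+\int\mu^2\Big)^n\le\exp(Cc_1^2nh^{2\sigma+1}).$$
Thus, by Cauchy–Schwarz,
$$|\mathbb E_1\check\theta|^2\le\exp(Cc_1^2nh^{2\sigma+1})\,\mathbb E_0\check\theta^2 .$$

With $h=n^{-1/(2\sigma+1)}$, this shows that one of the two risks is $\gtrsim h^{2\sigma}$. This is the term $2+1/\sigma$ in part (a).

With $h=(\log n/n)^{1/(2\sigma+1)}$ and $Cc_1^2<c$, the hypothesis of (b) gives $\mathbb E_1\check\theta=o(h^\sigma)$. The squared bias under $\mathbb P_1$ is then $\gtrsim h^{2\sigma}$, which proves (b).

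### D.2 A rough covariate density

We combine random signs, as in Robins et al. (2009), with moment matching, as in Lepski, Nemirovski and Spokoiny (1999).

Fix $\eta>0$ and an integer $R>1+1/\eta$. By invertibility of a Vandermonde matrix, there is a signed measure on $R$ points of $[1,2]$ whose first moment is positive and whose moments of orders $2,\dots,R$ vanish. Normalizing its total variation gives a random pair $(g,s)\in[1,2]\times\{-1,1\}$ with
$$\mathbb E(sg)>0,\qquad\mathbb E(sg^q)=0\quad(2\le q\le R).$$

Divide $[0,1]^d$ into $\delta^{-d}\asymp n^{1+\eta}$ cubes. Give each cube $Q$ an independent copy $(g_Q,s_Q)$ and an independent uniform sign $\zeta_Q$. Let $b_Q$ be a rescaled copy of a fixed nonzero smooth function, supported inside $Q$ and odd about its center. Let $\phi$ be smooth on $[0,1]$, with $\int\phi=0$ and $\phi(t)=1$.

On $Q$, put $U=c_1\delta^{\gamma_2}\phi(a)b_Q(x)$ and $V=c_1\delta^{\gamma_1}b_Q(x)$. The two priors are
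$$p\propto g_Q,\qquad\pi=1+\zeta_QU,\qquad\mu=\pm s_Q\zeta_QV/\pi .$$
All these laws lie in $\mathcal P(\mathbf s)$. By oddness,
$$\int_Q\mu(t,x)\,dx=\mp s_Q\int_Q\frac{UV}{1-U^2}\,dx .$$
The law of large numbers now shows that the priors separate $\theta_0(t)$ by a constant multiple of $\delta^\gamma$, with probability tending to one.

Consider the Poisson experiment whose intensity on $Q$ is
$$2n\,g_Q\,(1+\zeta_QU\pm ys_Q\zeta_QV)$$
relative to the uniform law of $(y,a,x)$. With probability tending to one it contains at least $n$ points. Given the parameters, $n$ randomly chosen points form an iid sample from the law above. It therefore suffices to show that the two Poisson mixtures are indistinguishable.

Under each mixture the cubes are independent. Put $\varkappa=2n\delta^d\asymp n^{-\eta}$. A configuration of $q$ points in one cube has density
$$\frac{\varkappa^q}{q!}\,\mathbb E\Big[e^{-\varkappa g}g^q\prod_{i\le q}(1+\zeta U_i\pm y_is\zeta V_i)\Big].$$
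The two densities agree for $q\le1$. For $q\ge2$, their difference is at most
$$\frac{(2\varkappa)^q}{q!}\,\big|\mathbb E(sg^qe^{-\varkappa g})\big|\le\frac{(4\varkappa)^q}{q!}\,(2\varkappa)^{(R+1-q)_+},$$
by Taylor expansion of the exponential and the vanishing moments.

Summing over $q$ and over cubes bounds the total variation distance by $C\delta^{-d}\varkappa^{R+1}\asymp n^{1-\eta R}\to0$. The risk is therefore $\gtrsim n^{-2(1+\eta)\gamma/d}$. Since $\eta$ is arbitrary, this gives the term $d/\gamma$ in part (a).

### D.3 Localized confounding

Let $\tau,\rho,\xi$ satisfy
$$2+1/\tau<1/\rho<G_\tau(\xi). \tag{20}$$
This forces $0<\xi<1$. Put $\epsilon=n^{-\rho}$ and
$$h_\mu=\epsilon^{e_\mu},\quad h_\pi=\epsilon^{e_\pi},\quad h=\epsilon^{1/\tau},\quad v_0=c_1\epsilon^{1-\xi},\quad u_0=c_1\epsilon^\xi .$$
Choose $\delta$ with $1/\delta$ an integer and $\delta^d\asymp\epsilon^{e_x}$. Let
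$$\ell=h_\mu\vee h_\pi,\qquad H=(h_\mu\wedge h_\pi)\vee h .$$
By (20), $(e_\mu\wedge e_\pi)+e_x\ge2G_\tau(\xi)-2-1/\tau>1/\rho$. Consequently
$$n\ell\delta^d\to0,\qquad n^2H\ell\delta^d\epsilon^2\asymp n^{2-2\rho G_\tau(\xi)}\to0. \tag{21}$$

For $z\in\{1,\dots,1/\delta\}^d$, let $b_z(x)=\prod_{j\le d}\chi(x_j/\delta-z_j)$, periodized modulo one. Then $\sum_zb_z^2=1$ and $\int b_z=0$. Write $\chi_y(a)=\chi\{(a-t)/y\}$ for a width $y>0$. Define pairs of functions $(U_c,V_c)$ as follows.

* If $\ell\ge h$, index them by $c=z$ and set
$$U_c=u_0\chi_{h_\pi\vee h}(a)b_z(x),\qquad V_c=v_0\chi_{h_\mu\vee h}(a)b_z(x).$$
* If $\ell<h$, index them by $c=(k,z)$ and set
$$U_c=u_0\chi_\ell(a-k\ell)b_z(x),\qquad V_c=v_0\chi_h(a)\chi_\ell(a-k\ell)b_z(x),$$
for the integers $k$ such that $V_c$ is not identically zero.

With independent uniform signs $\zeta_c$, put
$$U=\sum_c\zeta_cU_c,\qquad V=\sum_c\zeta_cV_c,\qquad r=\sum_cU_cV_c=\mathbb E(UV).$$
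The function $r$ depends only on $a$, and $|r(t)|\asymp\|r\|_\infty\asymp\epsilon$. Also $\int U\,da=0$ and $\int V\,dx=0$.

The supports have bounded overlap. Moreover,
$$v_0\lesssim c_1(h_\mu^\alpha\wedge\delta^{\gamma_1}),\qquad u_0\lesssim c_1(h_\pi^\beta\wedge\delta^{\gamma_2}),\qquad u_0v_0=c_1^2h^\tau .$$
Hence $\|V\|_{\alpha,\gamma_1}$, $\|U\|_{\beta,\gamma_2}$ and the order-$\tau$ norm of $r$ are all $O(c_1)$.

Take $p=1$ and $\pi=1+U$. Let $\mathbb Q_f$ be the law of the sample when $\mu=f$, averaged over the signs.

**Lemma D.1.** *The Hellinger distance between $\mathbb Q_{V-r}$ and $\mathbb Q_{r-V}$ tends to zero. If $\gamma_1\ge d/4$ and $\tau\le\alpha$, so does the distance between $\mathbb Q_V$ and $\mathbb Q_r$.*

*Proof.* We use a decomposition into connected components, in the style of Shen et al. (2020).

Join two observations if both lie in the support of the same $|U_c|+|V_c|$. Different components involve disjoint sets of signs. The mixture density therefore factorizes over components $\mathcal C$, with factors
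$$\Phi_f(\mathcal C)=\mathbb E_\zeta\prod_{i\in\mathcal C}\{1+U(W_i)\}\{1+Y_if(W_i)\}.$$
The law of $(W_1,\dots,W_n)$ is the same for every $f$. For a component of size $q$, the factor $\Phi_f$ and its average over the outcomes lie between $4^{-q}$ and $4^q$.

Squared Hellinger distance is subadditive over products. Given the $W_i$, the squared distance between the two laws of the outcomes is thus at most
$$\sum_{\mathcal C}C^{|\mathcal C|}\max_{y}\,|\Phi_f(\mathcal C)-\Phi_{f'}(\mathcal C)|^2. \tag{22}$$

Singletons contribute nothing. Since $\mathbb E(UV)=r$, their factors are $1$ for $f=\pm(V-r)$, and $1+Yr$ for both $f=V$ and $f=r$.

There is a treatment interval $I_0$ of length $O(H)$ outside which $r=0$ and either every $U_c$ or every $V_c$ vanishes. For $q\ge2$, expand $\Phi_f$ into at most $C^q$ monomials in the values of $U$, $V$ and $r$. These are of three kinds.

* A monomial containing $r$, or containing both $U$ and $V$, is $O(\epsilon)$. It vanishes unless the component meets $I_0$.
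* A monomial containing neither $r$ nor $V$ is the same under all the hypotheses.
* A monomial in $V$ alone has mean zero if its degree is odd. If its degree is even and positive, it is $O(v_0^2)$ and is unchanged when $V$ changes sign.

The difference in (22) is therefore at most $C^q\epsilon\,\mathbf 1\{\mathcal C\text{ meets }I_0\}$ for the first pair of mixtures. For the second pair there is an additional term $C^qv_0^2$.

Given the signs, the $W_i$ are iid with density at most $2$. The possible neighbors of a point occupy volume $O(\ell\delta^d)$. A connected set of $q$ points contains a spanning tree, and there are $q^{q-1}$ rooted labelled trees. The expected number of components of size $q$ meeting $I_0$ is thus at most
$$\binom nq q^{q-1}\,CH\,(C\ell\delta^d)^{q-1}\le(C')^q\,nH\,(n\ell\delta^d)^{q-1}.$$
Sum over $q\ge2$ and use (21). For the first pair, the expectation of (22) is $O(n^2H\ell\delta^d\epsilon^2)=o(1)$.

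If $\tau\le\alpha$, then $\ell\ge h_\mu\ge h$. All supports then lie in one treatment interval of length $O(\ell)$. The same count, with $\ell$ in place of $H$, bounds the additional contribution for the second pair by a constant times
$$n^2\ell^2\delta^dv_0^4\lesssim(n\ell\delta^d)^2\,\delta^{4\gamma_1-d}.$$
This tends to zero when $\gamma_1\ge d/4$. ∎

### D.4 Parts (a) and (c)

For (a), it remains to treat a value of $\xi$ with $G_\sigma(\xi)>2+1/\sigma$. Take $\tau=\sigma$ and $1/\rho$ arbitrarily close to $G_\sigma(\xi)$ from below. The laws with $\mu=\pm(V-r)$ belong to $\mathcal P(\mathbf s)$ and have $\theta_0=\mp r$. Lemma D.1 gives risk $\gtrsim n^{-2\rho}$, which completes (a).

For (c), the case $\Gamma=d/\gamma$ follows from (a). Otherwise $\Gamma=G(\xi)$ for some $\xi$. Given $1/\rho\in(2+1/\alpha,\Gamma)$, choose $\tau$ with
$$(2+1/\alpha)\vee(2/\rho-\Gamma)<2+1/\tau<1/\rho .$$
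Then $\tau$ is in the range of (10), and (9) implies (20).

The laws with $\mu=r$ lie in $\mathcal P(\mathbf s_\tau)$ and have $|\theta_0(t)|\asymp\epsilon$. Since $\tau/(2\tau+1)>\rho$, assumption (10) makes their risk $o(\epsilon^2)$. The laws with $\mu=V$ lie in $\mathcal P(\mathbf s)$ and have $\theta_0\equiv0$. By Lemma D.1, their Bayes risk must be $\gtrsim\epsilon^2=n^{-2\rho}$. Letting $\rho$ decrease to $1/\Gamma$ proves (c). ∎

## Appendix E. Proof of Proposition 4.2

Here $d/\gamma=8/3$ and
$$e_\mu+e_x=(1-\xi)/3+\min\{4(1-\xi),8\xi\}.$$
This is largest at $\xi=1/3$, where it equals $26/9$. The other two entries of $G(1/3)$ are $11/3$ and $53/18$, both larger. Hence $\Gamma=26/9$.

The claims about $n^{-9/13}$ now follow from Theorems 3.3 and 4.1(c). Theorem 4.1(a) gives the minimax lower bound $n^{-3/4-o(1)}$.

For the matching upper bound, run Algorithm 1 with $L=3$ and $h\asymp n^{-1/8}$, but with a selection rule that uses the true indices. Keep a path if it and all its initial segments have $\operatorname{ord}\le\frac38\log_2n$. The proofs of (14), (16) and (17) apply to any rule that is closed under taking initial segments. By (3) and (14), the bias on the event (2) is $O(N^{-3/8})$ up to logarithms.

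For step $k$ of a kept path, write $\lambda_k\wedge\nu_k=(i,j)$, with $2^i=n^{y_k}$ and $2^{8j}=n^{z_k}$. Then $z_k\le1$, and the rule gives $3y_k+z_k/8\le3/8$. Therefore
$$y_k+z_k\le\tfrac18+\tfrac{23}{24}z_k\le\tfrac{13}{12}.$$
In particular, $y_k+z_k>1$ requires $z_k>21/23$. This cannot happen at two steps $k<k'$. If it did, the segment ending at $k'$ would have
$$\frac{\operatorname{ord}}{\log_2n}\ge\frac{z_k}{8}+\frac{z_{k'}}{8}+\frac{z_{k'}}{4}>\frac{21}{46}>\frac38 .$$

By (17), $S_k\le(\varepsilon^2+n^{y_k+z_k-1})S_{k-1}$. It follows that $S_k\lesssim n^{1/12}/h\asymp n^{5/24}$. By (16), the variance is $O(n^{-19/24})$ up to logarithms, which is smaller than $n^{-3/4}$. The complement of (2) is handled as in Appendix B.

The risk is thus at most $n^{-3(1-\eta)/4}$ up to logarithms. Since $\eta$ is arbitrary, the minimax risk is $n^{-3/4+o(1)}$. ∎
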